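# Adaptive Massart Noise Is Harder than Random: Sample Lower Bounds for Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** At constant accuracy, halfspaces with margin $\gamma$ can be learned efficiently from $\widetilde O(\gamma^{-2})$ examples under Massart noise, as few as under random classification noise [CKST25, DZ24]. We show that this depends on the adversary being oblivious. Suppose the adversary sees which labels it may flip before it flips any. Then, at every constant noise rate and for every $c>0$, beating random guessing from $\gamma^{-16/7+c}$ examples is hard in the low-degree polynomial model. With unbounded computation, $O(\gamma^{-2})$ examples still suffice. For adversaries that coordinate within batches of $L\le\gamma^{-2/7+c}$ examples, we prove matching bounds of $\widetilde\Theta(L\gamma^{-2})$. We also give a reduction from an i.i.d. non-Gaussian component analysis problem, which applies to all polynomial-time learners.

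## 1 Introduction

We ask how many examples an efficient algorithm needs to learn a margin halfspace when the label noise is semi-random [BS95]. Random classification noise (RCN) flips each label with probability $\eta$ [AL88]. Massart noise [Slo88, MN06] lets an adversary undo some of these flips, deciding on each example without seeing the others. The following model lets it see them.

**Definition 1 (Adaptive Massart halfspace model).** Let $\eta\in(0,\frac12)$ and $\gamma\in(0,1)$. An instance consists of a unit vector $\mathbf w^\star$, a distribution on the Euclidean unit ball under which $|\mathbf w^\star\cdot\mathbf x|\ge\gamma$ almost surely, and a randomized adversary who knows both.

- Points $\mathbf x^1,\dots,\mathbf x^n$ are drawn independently from the distribution. Each index is independently *exposed* with probability $\eta$.
- The adversary sees the points and the exposures and chooses labels $y^i\in\{\pm1\}$. It must set $y^i=\operatorname{sign}(\mathbf w^\star\cdot\mathbf x^i)$ for every unexposed $i$.
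- A uniformly random index $I$ is then held out. The learner sees all points and all labels except $y^I$. Its *error* is the probability that it mispredicts $y^I$.

The adversary is *$L$-local* if the indices are split into batches of size at most $L$, determined by the points and shown to the learner, and each batch is labeled using only the points, its own exposures, and its own independent randomness.

The usual Massart adversary is $1$-local, and against it the error of a learned classifier is its expected zero-one loss. In every instance $\mathbf w^\star$ has error at most $\eta$, so the target remains $\eta+\epsilon$.

Chandrasekaran, Kontonis, Stavropoulos and Tian [CKST25] showed that their Perspectron algorithm reaches this target under Massart noise with $\widetilde O(\gamma^{-2}\epsilon^{-2})$ examples, matching the best bound for RCN. Diakonikolas and Zarifis [DZ24] proved the same bound independently. Earlier, Chen, Koehler, Moitra and Yau [CKMY20] observed that learning remains possible in polynomial time against an adaptive adversary. It is natural to hope for both guarantees at once.

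> *Can an efficient learner match the sample complexity of RCN against an adaptive Massart adversary?*

### 1.1 Our results

We give a negative answer in the low-degree polynomial model (Definition 2). In this subsection, $\eta\in(0,\frac12)$ and $\epsilon,c>0$ are arbitrary constants.

**Lower bounds.** Adaptivity obstructs even weak learning, however small the noise rate is.

**Theorem 1 (Informal, see Theorem 4).** *Let $\log^3\frac1\gamma\le L\le\gamma^{-2/7+c}$. Against $L$-local adversaries, it is low-degree hard to reach error $\frac12-\epsilon$ from $L\gamma^{-2}/\log^5\frac1\gamma$ examples. Hence unrestricted adversaries force $\gamma^{-16/7+o(1)}$ examples.*

The same construction gives two further bounds. For the $\ell_1$ margin, where $\|\mathbf w^\star\|_1=1$ and $\|\mathbf x\|_\infty\le1$, the exponent $16/7$ becomes $14/5$. In terms of the dimension $N$ alone, the bound is $N^{5/4-o(1)}$. The authors of [CKST25] ask for an efficient margin-free learner with sample complexity nearly linear in the dimension. Our last bound is evidence that any such learner must exploit obliviousness.

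For a smaller error threshold, still above $\eta$, the hardness comes from a problem with independent samples and no adversary.

**Theorem 2 (Informal, see Theorem 5).** *At the same sample sizes, a polynomial-time learner with error $\min\{\frac12,2\eta-\eta^2\}-\epsilon$ gives a polynomial-time test for an i.i.d. non-Gaussian component analysis problem below its low-degree threshold.*

**Upper bounds.** Running the Perspectron on a random subsample matches Theorem 1 throughout its range of $L$.

**Theorem 3 (Informal, see Theorem 6).** *A polynomial-time learner reaches error $\eta+\epsilon$ from $O(L\gamma^{-2})$ examples against $L$-local adversaries, and from $O(\gamma^{-3})$ examples against all adversaries.*

Thus, in this range and up to logarithms, it is optimal to keep one example per batch and discard the rest. This loss is purely computational, since an inefficient learner needs only $O(\gamma^{-2})$ examples (Appendix A).

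| Adversary | Margin | Efficient upper bound | Lower bound |
|---|---|---|---|
| RCN or oblivious Massart | $\ell_2$ | $\gamma^{-2}$ [CKST25, DZ24] | $\gamma^{-2}$ (classical) |
| $L$-local, $L\le\gamma^{-2/7+c}$ | $\ell_2$ | $L\gamma^{-2}$ | $L\gamma^{-2}$ |
| Unrestricted | $\ell_2$ | $\gamma^{-3}$ | $\gamma^{-16/7+c}$ |
| $L$-local, $L\le\gamma^{-4/5+c}$ | $\ell_1$ | $L\gamma^{-2}$ | $L\gamma^{-2}$ |
| Unrestricted | $\ell_1$ | $\gamma^{-3}$ | $\gamma^{-14/5+c}$ |

*Table 1: Sample sizes at constant accuracy, up to logarithmic factors. The lower bounds in the last four rows are low-degree bounds.*

### 1.2 Technical overview

**Where obliviousness is used.** The Perspectron weights an example by $(|\mathbf w\cdot\mathbf x|+\gamma)^{-1}$, where $\mathbf w$ is the current iterate. Its analysis needs the noise rate to remain at most $\eta$ after this reweighting. An adaptive adversary can use the labels of some examples to make the weights of others depend on their exposures. We turn this weakness of one algorithm into a general lower bound.

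**Hiding the halfspace.** Give each example a *score*, whose sign is its true label, and place the centered score along a hidden direction of an otherwise Gaussian vector in $\mathbb R^d$. Most scores are *light*, of size about $\sqrt\rho$. A fraction of about $\rho$ are positive *spikes* of size $1/\sqrt\rho$. If enough spikes are mislabeled, they cancel the correlation between light scores and labels. After we also match the variance, the direction is hidden from low-degree polynomials until $n\approx\rho d^{3/2}$. The difficulty is that error above $\eta$ requires mislabeling spikes at a rate above $\eta$.

**Two types of batch.** Consider batches of fewer than $1/\rho$ examples. Most batches are *noisy* and mislabel too many spikes. A few are *quiet*: their spikes are far more frequent and are rarely mislabeled. A batch that contains a spike is then very likely to be quiet. So the adversary can afford to make it noisy only when all its spikes happen to be exposed.

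For the adversary to have this choice, the points must not determine the type. But the types have different mean scores, so centering shifts their light points differently. We hide the shift by adding a small Gaussian vector to each batch. The target halfspace cancels this vector using one extra coordinate per batch.

**From $2\eta$ to $\frac12$.** The two types must share their true labels, which limits the error to about $2\eta$. To reach $\frac12$ we use a ladder of types. Each intermediate type has two explanations: it is the quiet version of one law of true labels and the noisy version of the preceding law. The two explanations agree in their first two moments, so low-degree polynomials cannot tell which is in use.

**The exponent.** With $J$ batches we get $\gamma^{-2}\approx d/\rho+J$ and $n\approx J/\rho$. Setting $J=d/\rho$ and $n=\rho d^{3/2}$ gives $\rho=d^{-1/6}$ and $n=\gamma^{-16/7}$.

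### 1.3 Related work

The first distribution-free Massart halfspace learner is due to [DGT19]. Its oblivious sample bound also scales as $\gamma^{-3}$, and we claim no novelty for that exponent. The adaptive adversary appears in an appendix of [CKMY20]. Known computational lower bounds concern errors below $\eta$ [CKMY20, DK20, NT22], or the dependence on $\epsilon$, as in the $\widetilde\Omega(\gamma^{-1/2}\epsilon^{-2})$ bound of [DDKWZ23]. We know of no earlier lower bound above $\gamma^{-2}$ for error $\eta+\epsilon$ with constant $\epsilon$.

Subsampling makes a broad family of adaptive adversaries polynomially equivalent to oblivious ones [BLMT22, BV24], and our upper bounds use this idea. Information-theoretic separations are known for mean testing [CHLLN23] and support size estimation [BV24]. Ours arises in a problem that has no such statistical separation at constant accuracy. Helpful adversaries are also known to move statistical [MPW16] and computational [BB20] thresholds in random graph problems.

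Hidden-direction constructions go back to [DKS17] and were applied to Massart noise in [DK20, NT22]. The use of far-away mislabeled points to mislead a learner appears in [LS10]. Our Hermite expansion follows Mao and Wein [MW21]. The new ingredients are the batch adversary and the ladder of types.

### 1.4 Limitations and open problems

Low-degree bounds are unconditional statements about polynomials, and only evidence about general algorithms. The framework misses lattice methods on discrete instances [ZSWB22] and has other counterexamples [JV26, Mao26]. For this reason we give the light scores a density, and we isolate a concrete i.i.d. problem in Theorem 5.

For unrestricted adversaries we do not determine the exponent. It lies in $[16/7,3]$ for the Euclidean margin and in $[14/5,3]$ for the $\ell_1$ margin. We have not optimized the constants or the dependence on $\epsilon$.

## 2 Preliminaries

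Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\delta_x$ is the point mass at $x$, and $\mathcal N=\mathcal N(0,1)$. We set $\operatorname{sign}(0)=1$. As usual in the low-degree framework [Hop18, KWB19], we prove hardness of learning through a testing problem.

**Definition 2 (Low-degree hardness).** A sequence of learning problems with sample size $n$ is *degree-$D$ hard below error $e$* if there are laws $P,Q$ on labeled, batched samples of size $n$ with the following properties.

- **(H1)** $P$ is within total variation distance $o(1)$ of a mixture of laws produced by legal instances.
- **(H2)** Under $Q$, every learner has error at least $e$.
- **(H3)** $|\mathbf E_Pf-\mathbf E_Qf|\le o(1)\sqrt{\operatorname{Var}_Qf}$, uniformly over all $f$ that are polynomials of degree at most $D$ in the points for each fixed value of the labels and batches.

By (H1) and (H2), a learner with error $e-\Omega(1)$ distinguishes $P$ from $Q$ with constant advantage: hold out a label and check the prediction. Condition (H3) says that degree-$D$ polynomials do not even weakly separate the two laws.

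Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $\mathcal N$. For a multi-index $\mathbf k$, write $h_{\mathbf k}(\mathbf x)=\prod_ih_{k_i}(x_i)$ and $|\mathbf k|=\sum_ik_i$. For $z\in(0,1)$ and a signed measure $\nu$ on $\mathbb R^\ell$, define
$$\|\nu\|_z^2=\sum_{\mathbf k}z^{|\mathbf k|}\Big(\int h_{\mathbf k}\,d\nu\Big)^2 .$$
This seminorm is multiplicative over product measures. Every probability law satisfies $\|\nu\|_z^2=1+\|\nu-\mathcal N^{\otimes\ell}\|_z^2$. Mehler's formula gives
$$\|\delta_x\|_z^2=(1-z^2)^{-1/2}\exp\Big(\frac{zx^2}{1+z}\Big).\tag{1}$$

## 3 Lower bounds

We construct $P$ and $Q$ in Section 3.1. We verify (H1) in Section 3.2 and (H3) in Section 3.3, and choose parameters in Section 3.4.

### 3.1 The hard instance

**Constants.** Fix $\eta,\epsilon\in(0,\frac12)$ and $\kappa\in(0,\frac16)$. Fix a *ladder* $0<q_0<\dots<q_R\le\frac12$ with $R\ge1$ and
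$$q_0<\eta,\qquad q_t-q_{t-1}\le\eta(1-q_{t-1})\quad(1\le t\le R).\tag{2}$$
Put $q_t(-1)=q_t$ and $q_t(+1)=1-q_t$. Let $\pi_R=1-\epsilon$ and $\pi_t=\epsilon/R$ for $0\le t<R$. Define
$$K=\Big\lceil\frac2\kappa\Big\rceil,\quad \Delta=\frac{\eta-q_0}2,\quad \zeta=\frac{\epsilon}{8R}\Big(\frac{\Delta q_0}{12}\Big)^K,\quad \alpha_t=\frac{\zeta^t}4,\quad M=\frac{10}{\alpha_R}.$$
Asymptotic notation in this section hides these constants.

**Growing parameters.** Let $d\to\infty$ through perfect squares, and let
$$d^{-1/3}\le\rho\le d^{-1/6},\quad \theta=\sqrt\rho,\quad J=\lfloor\rho^2d^{3/2}\rfloor,\quad \log^2d\le L\le\frac{d^{-\kappa}}\rho,\quad n\le\frac{JL}2.\tag{3}$$
To draw the hidden unit vector $\mathbf s\in\mathbb R^d$, split the coordinates into $\sqrt d$ equal groups. In each group, set one uniformly random coordinate to $d^{-1/4}$ and the others to zero.

We first choose the laws of the light scores.

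**Lemma 1 (Light laws).** *There are a constant $u_0>0$ and laws with densities, $U_+$ on $[u_0,\alpha_R/10]$ and $U_0,\dots,U_R$ on $[-\alpha_R/10,-u_0]$, such that for $1\le t\le R$ the mixture*
$$V_t=\frac{q_{t-1}}{q_t}U_{t-1}+\Big(1-\frac{q_{t-1}}{q_t}\Big)U_+$$
*has the same first two moments as $U_t$.*

*Proof.* Start with $U_+=\delta_1$ and $U_0=\delta_{1-2/q_0}$. If $U_{t-1}$ has mean $1-2/q_{t-1}$, then $V_t$ has mean $\mu=1-2/q_t\le-3$. Let $\sigma^2$ be its variance. Take $U_t$ to be the law with mean $\mu$ on the two points $-1$ and $\mu-\sigma^2/(-1-\mu)$. Its variance is $\sigma^2$. Finally, convolve every law with the uniform law on $[-\frac12,\frac12]$, and shrink all of them by a common constant factor. Both operations preserve the moment identities. ∎

Write $U_{t,+1}=U_+$ and $U_{t,-1}=U_t$. Let $U^\theta$ denote the law of $\theta u$ for $u\sim U$. We add two rare atoms to fix the mean and variance.

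**Lemma 2 (Heavy atoms).** *For large $d$, and for all $t$ and $y$, there are $\lambda_{t,y},\phi_{t,y}$ with*
$$|\lambda_{t,y}-\alpha_t|\le\alpha_R/3,\qquad \tfrac12\le M^2\phi_{t,y}\le2,$$
*such that the probability law proportional to*
$$U_{t,y}^\theta+\rho\lambda_{t,y}\,\delta_{1/\theta}+\rho\phi_{t,y}\,\delta_{yM/\theta}$$
*has mean $a_t:=\theta\alpha_t$ and variance $1$.*

*Proof.* Let $u\sim U_{t,y}$. The two requirements are the linear equations
$$\begin{aligned}
\lambda(1-\rho\alpha_t)+\phi(yM-\rho\alpha_t)&=\alpha_t-\mathbf Eu,\\
\lambda\big((1-\rho\alpha_t)^2-\rho\big)+\phi\big((yM-\rho\alpha_t)^2-\rho\big)&=1-\rho\,\mathbf E(u-\alpha_t)^2 .
\end{aligned}$$
At $\rho=0$ the determinant is $M^2-yM\ne0$, and the solution is
$$\phi=\frac{1-\alpha_t+\mathbf Eu}{M^2-yM},\qquad \lambda=\alpha_t-\mathbf Eu-yM\phi .$$
We have $\alpha_t\le\frac14$, $|\mathbf Eu|\le\alpha_R/10$ and $M\ge40$. Hence $M^2\phi\in[0.7,1.1]$ and $|\lambda-\alpha_t|\le0.21\alpha_R$. The claim follows by continuity as $\rho\to0$. ∎

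Let $A_{t,y}$ be this law shifted by $-a_t$, so that it has mean $0$ and variance $1$.

**The planted law $P$.** Draw $\mathbf s$. Give the $n$ indices independent uniform *tags* in $[J]$, conditioned on no tag occurring more than $L$ times. The indices with tag $j$ form batch $j$. Independently for each batch, do the following.

1. Draw a *type* $t=t_j$ from $\pi$ and a *mask* $\mathbf m_j\sim\mathcal N(0,\theta^2\log^2d\cdot I_d)$.

2. For each index, independently draw a *kind* and a label, with probabilities proportional to the weights below. Spikes and fillers are called *heavy*.

   | Kind | Label | Weight | Score $v_i$ |
   |---|---|---|---|
   | light | $y$ | $q_t(y)$ | chosen in step 4 |
   | spike | $y$ | $q_t(y)\rho\lambda_{t,y}$ | $1/\theta$ |
   | filler of sign $y$ | $y$ | $q_t(y)\rho\phi_{t,y}$ | $yM/\theta$ |

3. Choose a *class* $r=r_j\in\{t-1,t\}$. If $t=0$, take $r=0$. If $t=R$, take $r=R-1$. Otherwise let $k$ be the number of spikes in the batch, and let $p_t=\Pr[y=+1\mid\text{spike}]$ in step 2. Take $r=t$ with probability
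$$\begin{cases}3^{-K}p_t^{-k}\cdot\mathbb 1\{\text{all spikes have label }+1\}&\text{if }k\le K,\\ 3^{-K}&\text{if }k>K.\end{cases}$$

4. Draw the light scores independently. For label $+1$, use $U_+^\theta$. For label $-1$, use $U_t^\theta$ if $r=t$, and $V_t^\theta$ if $r=t-1$.

5. With independent $\mathbf g^i\sim\mathcal N(0,I_d-\mathbf s\mathbf s^\top)$, set
$$\mathbf u^i=(v_i-a_t)\mathbf s+\mathbf g^i,\qquad \mathbf x^i=\frac1{\sqrt2}\Big(\frac{\mathbf u^i+\mathbf m_j}{2\sqrt d\log d},\ \mathbf e_j\Big)\in\mathbb R^{d+J}.$$

Step 3 is well defined because $\lambda_{t,-1}\le2\lambda_{t,+1}$ and $q_t\le\frac12$ give $p_t\ge\frac13$. The weights in step 2 sum to a number in $[1,1+\rho]$. An index is heavy with probability at most $\rho$, even given its label.

For the $\ell_1$ margin we change only the last formula. Let $\mathbf f_1,\dots,\mathbf f_J$ be distinct rows of a Hadamard matrix of order $J'\le2J$, and use
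$$\mathbf x^i=\Big(\frac{\mathbf u^i+\mathbf m_j}{2\log d},\ \mathbf f_j\Big).$$

**The null law $Q$.** Let $W$ consist of the tags, types, masks and labels. Draw $W$ as under $P$, but replace the vectors $\mathbf u^i$ by independent $\mathcal N(0,I_d)$ vectors.

**Lemma 3 (Error under the null).** *For large $d$, every learner has error at least $q_R-\epsilon$ under $Q$.*

*Proof.* The held-out index lies in a batch of type $R$ with probability $1-\epsilon$. Given the types, the points and all other labels, its label is then $-1$ with probability $q_R+O(\rho)$. Since $q_R\le\frac12$, the error is at least $(1-\epsilon)(q_R-O(\rho))\ge q_R-\epsilon$. ∎

### 3.2 Realizing the planted law with a local adversary

Let $P_0$ be $P$ without the conditioning on tags. By a Chernoff bound, the two laws differ by at most $Je^{-L/6}=o(1)$ in total variation. Put
$$\mathbf o_j=\mathbf m_j-a_{t_j}\mathbf s,\qquad b_j=-\mathbf s\cdot\mathbf o_j,\qquad \Theta=\big(\mathbf s,(t_j,r_j,\mathbf o_j)_{j\in[J]}\big).$$
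For an index $i$ with tag $j$,
$$\mathbf u^i+\mathbf m_j=v_i\mathbf s+\mathbf g^i+\mathbf o_j,\qquad \mathbf s\cdot(\mathbf u^i+\mathbf m_j)+b_j=v_i.\tag{4}$$

**Lemma 4 (Independent points with a margin).** *Under $P_0$, the points are i.i.d. given $\Theta$. After a change on an event of probability $o(1)$, they are i.i.d. from a distribution on the unit ball that has margin $\gamma_2$ with respect to a halfspace labeling each point by the sign of its score. The same holds for the $\ell_1$ version with margin $\gamma_1$. Here*
$$\gamma_2^{-2}=O\big((d/\rho+J)\log^4d\big),\qquad \gamma_1^{-2}=O\big((\sqrt d/\rho+J)\log^4d\big).$$

*Proof.* Fix the tags and a batch of type $0<t<R$. Given the kinds, all $k$ spikes have label $+1$ with probability $p_t^k$. Hence $r=t$ with probability $3^{-K}$, whatever the kinds and the batch size are. For $t\in\{0,R\}$ the class is deterministic. So $\Theta$ is independent of the tags, and the kinds in a batch are i.i.d. given $(t,r)$.

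The class does not depend on the labels of light indices. Given $(t,r)$ and the kinds, the light scores are therefore independent. Their common law is
$$q_rU_r^\theta+(1-q_r)U_+^\theta.\tag{5}$$
This is immediate for $t=r$, and follows from the definition of $V_{r+1}$ for $t=r+1$. By (4), the points are i.i.d. given $\Theta$.

Gaussian tail bounds show that, with probability $1-o(1)$,
$$|b_j|\le\theta\log^2d\ \text{ and }\ \|\mathbf o_j\|_\infty\le1\quad\text{for all }j,\tag{6}$$
and $\|\mathbf g^i\|_\infty\le\log d$ for all $i$. If (6) fails, replace $\Theta$ by a fixed value that satisfies it. Condition each $\mathbf g^i$ on its bound, which preserves independence and does not affect the scores. Since $\|v_i\mathbf s\|_\infty\le Md^{-1/12}$, we now have $\|\mathbf u^i+\mathbf m_j\|_\infty\le2\log d$. The points thus lie in the required unit ball.

In the Euclidean case take $\mathbf w=(2\sqrt d\log d\cdot\mathbf s,\ \mathbf b)$. By (4) and (6),
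$$\mathbf w\cdot\mathbf x^i=v_i/\sqrt2,\qquad \|\mathbf w\|^2\le4d\log^2d+J\rho\log^4d .$$
In the $\ell_1$ case take $\mathbf w=(2\log d\cdot\mathbf s,\ \sum_jb_j\mathbf f_j/J')$. By orthogonality and Cauchy–Schwarz,
$$\mathbf w\cdot\mathbf x^i=v_i,\qquad \|\mathbf w\|_1\le2d^{1/4}\log d+\|\mathbf b\| .$$
Normalizing $\mathbf w$ and using $|v_i|\ge u_0\sqrt\rho$ gives both margins. ∎

The adversary will ignore the types recorded in $\Theta$ and draw new ones from their posterior. Let $\mathcal F$ consist of $\mathbf s$, all pairs $(r_j,\mathbf o_j)$, and all points. It determines the tags, scores and kinds. Given $\mathcal F$, the batches are independent under $P_0$, and a batch of class $r$ has type $r$ or $r+1$.

**Lemma 5 (Batches with a spike are usually quiet).** *Assume (6). Consider a batch of class $r$ with at most $L$ indices, at most $K$ heavy indices, and at least one spike. For large $d$, we have $\Pr_{P_0}[t=r+1\mid\mathcal F]\le\Delta^K$.*

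*Proof.* The law (5) is the same for both types. So are the laws of the $\mathbf g^i$ and of the part of $\mathbf o_j$ orthogonal to $\mathbf s$. The posterior probability of $t$ is therefore proportional to
$$\pi_t\Pr[r\mid t]\cdot\exp\Big(-\frac{(b_j-a_t)^2}{2\theta^2\log^2d}\Big)\cdot\prod_i\Pr[\text{kind of }i\mid t].$$
We bound the ratio of its values at $t=r+1$ and $t=r$, factor by factor.

- The prior contributes at most $3^KR/\epsilon$.
- The Gaussian factor contributes at most $e^{1/4+o(1)}\le2$, by (6) and $0\le a_t\le\theta/4$.
- The normalizing constants of step 2 contribute at most $(1+\rho)^L\le2$.
- Each light index contributes $1$, and each filler at most $4/q_0$.
- Each spike contributes at most $\frac43\alpha_{r+1}\big/\frac23\alpha_r=2\zeta<1$.

The product is at most $8\zeta(R/\epsilon)(12/q_0)^K=\Delta^K$. ∎

**Lemma 6 (The adversary).** *The law $P$ satisfies (H1), with $L$-local adversaries and the margins of Lemma 4.*

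*Proof.* Draw $\Theta$ and use the distribution and halfspace of Lemma 4. The batches are the tag classes, except that a class with more than $L$ indices is split into singletons. The adversary flips nothing in such a class, or in a batch with more than $K$ heavy indices. These cases occur with probability at most
$$Je^{-L/6}+J(L\rho)^{K+1}\le o(1)+d^{2-\kappa(K+1)}=o(1).$$
In every other batch we sample the labels from their $P_0$-conditional law given $\mathcal F$, flipping only exposed labels. This reproduces $P_0$ outside an event of probability $o(1)$, which proves the lemma.

We first describe that law given $\mathcal F$ and the type. Fillers are always labeled correctly.

*Type $t=r$.* Light labels are correct. If $r\ge1$, step 3 forces all spike labels to be correct. If $r=0$, the spikes are mislabeled independently, with probability
$$1-p_0\le q_0\frac{1+\zeta/3}{1-\zeta/3}\le q_0+\zeta\le q_0+\Delta .$$

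*Type $t=r+1$.* The spike labels follow some joint law. Negative light scores are labeled correctly. Positive light scores are mislabeled independently of each other and of the spikes, with probability $(q_{r+1}-q_r)/(1-q_r)$. This is at most $\eta$ by (2).

Now let $\xi_i$ be the exposure indicators. Using its own randomness, the adversary writes $\xi_i=\xi_i'\vee\xi_i''$, where all these bits are independent and
$$\Pr[\xi_i'=1]=q_0+\Delta,\qquad \Pr[\xi_i''=1]=\Delta':=\frac{\Delta}{1-q_0-\Delta}\ge\Delta .$$
This is possible because $q_0+2\Delta=\eta$.

Suppose the batch has $k$ spikes, and let $p=\Pr_{P_0}[t=r+1\mid\mathcal F]$. Then $p\le(\Delta')^k$, trivially if $k=0$ and by Lemma 5 otherwise. If $\xi_i''=1$ for every spike, the adversary chooses type $r+1$ with probability $p/(\Delta')^k$. In all remaining cases it chooses type $r$. The chosen type has the posterior law. It is independent of the bits $\xi_i'$ and of the exposures of light indices.

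If type $r+1$ is chosen, every spike is exposed, so the spike labels can be drawn from their conditional law. The adversary then flips each exposed positive light index with probability $(q_{r+1}-q_r)/(\eta(1-q_r))$. If type $r\ge1$ is chosen, it flips nothing. If type $r=0$ is chosen, it flips each spike having $\xi_i'=1$ with probability $(1-p_0)/(q_0+\Delta)$.

In each case the labels have the required law, and only the batch's own exposures were used. ∎

### 3.3 The low-degree bound

Set $D=\lfloor d^{\kappa/4}\rfloor$ and $z=6D/\sqrt d$. By (3), for large $d$,
$$z\le\rho\le1/L,\qquad JLz^3/\rho=O(d^{-\kappa/4}).\tag{7}$$
Let $\nu_j$ be the law under $P$ of the centered scores $v_i-a_{t_j}$ in batch $j$, given $W$.

**Lemma 7 (One batch).** *Uniformly in $W$ and $j$, we have $\|\nu_j\|_z^2\le1+O(Lz^3/\rho)$.*

*Proof.* Put $\mathcal T(x)=\big(\sum_{k\ge3}z^kh_k(x)^2\big)^{1/2}$. Whenever $z\le z_0<1$, we have $\mathcal T(x)\le(z/z_0)^{3/2}\|\delta_x\|_{z_0}$. A centered light score has $|x|\le1$, and a centered heavy score has $x^2=O(1/\rho)$. Apply (1), with $z_0=\frac12$ and $z_0=\rho$ respectively:
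$$\begin{array}{lll}
\text{light:}&\|\delta_x\|_z\le1+O(z),&\mathcal T(x)=O(z^{3/2});\\
\text{heavy:}&\|\delta_x\|_z=O(1),&\mathcal T(x)=O\big((z/\rho)^{3/2}\big).
\end{array}\tag{8}$$
The first two moments of $A_{t,y}$ are Gaussian, and its heavy part has mass at most $\rho$. By the triangle inequality,
$$\|A_{t,y}-\mathcal N\|_z\le\mathbf E_{x\sim A_{t,y}}\mathcal T(x)=O\big(\sqrt{z^3/\rho}\big).\tag{9}$$
Let the batch have type $t$ and size $\ell\le L$, and set $\nu^0=\bigotimes_iA_{t,y^i}$. Multiplicativity and (7) give
$$\|\nu^0-\mathcal N^{\otimes\ell}\|_z^2\le\big(1+O(z^3/\rho)\big)^L-1=O(Lz^3/\rho).\tag{10}$$

The law $\nu^0$ is what we would obtain by always using $U_t^\theta$ for label $-1$ in step 4. Condition further on the kinds and the class. Both $\nu_j$ and $\nu^0$ become product measures. They differ only in factors where the shift of $V_t^\theta$ replaces the shift of $U_t^\theta$. These two factors have the same first two moments, so by (8) their difference has seminorm $O(z^{3/2})$.

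Replace the factors one at a time. If $H$ indices are heavy, the two products differ in seminorm by at most
$$L\cdot O(z^{3/2})\cdot(1+O(z))^L\,C^H$$
for a constant $C\ge1$. Given $W$ alone, the kinds are independent, so $\mathbf E[C^H\mid W]\le(1+C\rho)^L=O(1)$. Averaging and using (7), we get
$$\|\nu_j-\nu^0\|_z^2=O(L^2z^3)=O(Lz^3/\rho).$$
Together with (10), this proves the claim. ∎

**Lemma 8 (The whole sample).** *The pair $(P,Q)$ satisfies (H3) at degree $D$.*

*Proof.* Let $\mathbf s'$ be an independent copy of $\mathbf s$. Then $\mathbf s\cdot\mathbf s'=B/\sqrt d$, where $B$ is binomial with mean $1$. Since $\mathbf EB^k\le k!\,\mathbf Ee^B\le6\,k!$,
$$0\le\mathbf E(\mathbf s\cdot\mathbf s')^k\le z^k\qquad(1\le k\le D).\tag{11}$$

For fixed $\mathbf s$ and $x$, the vector $\mathbf u=x\mathbf s+\mathbf g$ satisfies
$$\mathbf E\,e^{\mathbf a\cdot\mathbf u-\|\mathbf a\|^2/2}=e^{(\mathbf a\cdot\mathbf s)x-(\mathbf a\cdot\mathbf s)^2/2}.$$
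Comparing coefficients in $\mathbf a$ gives, for each multi-index $\boldsymbol\beta$ with $|\boldsymbol\beta|=k$,
$$\mathbf E\,h_{\boldsymbol\beta}(\mathbf u)=\sqrt{k!/\boldsymbol\beta!}\ \mathbf s^{\boldsymbol\beta}h_k(x).$$
Under $P$, the direction $\mathbf s$ is independent of $W$ and the scores. Squaring, summing, and applying the multinomial theorem at each index, we obtain
$$\begin{aligned}
\chi^2(W)&:=\sum_{1\le|\boldsymbol\beta|\le D}\mathbf E_P\big[h_{\boldsymbol\beta}(\mathbf u^1,\dots,\mathbf u^n)\mid W\big]^2\\
&=\sum_{1\le|\mathbf k|\le D}\mathbf E\big[(\mathbf s\cdot\mathbf s')^{|\mathbf k|}\big]\Big(\int h_{\mathbf k}\ d\,{\textstyle\bigotimes_j}\nu_j\Big)^2 .
\end{aligned}$$
By (11), Lemma 7 and (7),
$$\chi^2(W)\le\prod_j\|\nu_j\|_z^2-1\le e^{O(JLz^3/\rho)}-1=O(d^{-\kappa/4}).$$

Given $W$, a function $f$ as in (H3) is a polynomial of degree at most $D$ in the $\mathbf u^i$. Expanding it in the Hermite basis and using Cauchy–Schwarz gives
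$$\big|\mathbf E_P[f\mid W]-\mathbf E_Q[f\mid W]\big|\le\chi(W)\sqrt{\operatorname{Var}_Q(f\mid W)} .$$
The law of $W$ is the same under $P$ and $Q$. Average over it and use $\mathbf E\sqrt{\operatorname{Var}_Q(f\mid W)}\le\sqrt{\operatorname{Var}_Qf}$. ∎

### 3.4 Main theorems

**Theorem 4 (Hardness of weak learning).** *Fix $\eta,\epsilon\in(0,\frac12)$ and $c\in(0,\frac14)$. Each of the following adaptive Massart problems is degree-$D$ hard below error $\frac12-\epsilon$.*

1. *Euclidean margin $\gamma\to0$ and $L$-local adversaries, with $D=\gamma^{-\Omega(1)}$, whenever*
$$\log^3\tfrac1\gamma\le L\le\gamma^{-2/7+c},\qquad n\le L\gamma^{-2}/\log^5\tfrac1\gamma .$$
2. *The same problem for the $\ell_1$ margin, with the upper limit on $L$ raised to $\gamma^{-4/5+c}$.*
3. *Dimension $N\to\infty$ and Euclidean margin $1/N$, with $D=N^{\Omega(1)}$, whenever $n\le N^{5/4-c}$.*

*In the first two parts the dimension is $O(\gamma^{-3})$.*

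*Proof.* Take $\kappa=c/4$ and $q_0=\eta/2$. Iterate $q_t=\min\{\frac12,q_{t-1}+\eta(1-q_{t-1})\}$ until $q_R=\frac12$. Lemmas 6, 3 and 8 give (H1), (H2) and (H3) whenever (3) holds. It remains to choose $\rho$ and $d$.

For part 1 take $\rho=d^{-1/6}$, so that $J=\lfloor d^{7/6}\rfloor$ and $d/\rho=d^{7/6}$. For part 2 take $\rho=d^{-1/3}$, so that $J=\lfloor d^{5/6}\rfloor$ and $\sqrt d/\rho=d^{5/6}$. In both cases Lemma 4 bounds the inverse squared margin by $CJ\log^4d$ for a constant $C$. Let $d$ be the largest perfect square for which this is at most $\gamma^{-2}$. Then
$$J=\Theta\big(\gamma^{-2}/\log^4\tfrac1\gamma\big),\qquad d\le\gamma^{-3}.$$
Moreover, $1/\rho$ equals $\gamma^{-2/7+o(1)}$ in part 1 and $\gamma^{-4/5+o(1)}$ in part 2. Since $d^{-\kappa}\ge\gamma^{3c/4}$, the stated $L$ and $n$ satisfy (3).

For part 3, let $d$ be the largest perfect square at most $N/2$. Take $\rho=d^{-1/4}$ and $L=\lfloor d^{1/4-\kappa}\rfloor$. Then $J=d$, the margin is $\widetilde\Omega(d^{-5/8})\ge1/N$, and $JL/2\ge N^{5/4-c}$ for large $N$. Pad the points with zeros. ∎

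When the ladder has a single step, the classes are deterministic. The sample can then be generated from independent draws, which gives a reduction from the following problem.

**Definition 3 (Hidden direction problem).** Let $A_1,\dots,A_4$ be laws on $\mathbb R$. The input is four lists of $n$ vectors in $\mathbb R^d$. In the null case, all vectors are independent standard Gaussians. In the planted case, $\mathbf s$ is drawn as in Section 3.1. List $\iota$ then consists of independent vectors $x\mathbf s+\mathbf g$, with $x\sim A_\iota$ and $\mathbf g\sim\mathcal N(0,I_d-\mathbf s\mathbf s^\top)$.

**Theorem 5 (Reduction from independent samples).** *Fix $0<\epsilon<\eta<\frac12$ and let $e=\min\{\frac12,2\eta-\eta^2\}-\epsilon$. In each setting of Theorem 4, with $d$ as in its proof, there are four laws of mean $0$ and variance $1$ such that:*

1. *A learner with error at most $e$ yields a test for the hidden direction problem with advantage $\epsilon/2-o(1)$. The test calls the learner once and has polynomial overhead.*
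2. *The hidden direction problem satisfies (H3) at degree $d^{\Omega(1)}$.*

*Proof.* Run the construction with $\epsilon/4$ in place of $\epsilon$ and with the ladder
$$R=1,\qquad q_0=\eta-\epsilon/4,\qquad q_1=\min\{\tfrac12,q_0+\eta(1-q_0)\}\ge e+3\epsilon/4 .$$
Every batch has class $0$. Given $W$, the centered scores are therefore independent with laws $A_{t,y}$, except that $V_1$ replaces $U_1$ in $A_{1,-1}$. These are our four laws. The replacement preserves the mean and variance.

The test draws $W$ itself. It takes each $\mathbf u^i$ from the list indexed by the type and label of $i$, never reusing a vector, and forms $\mathbf x^i$ as in step 5. The result has law $P$ in the planted case and $Q$ in the null case. The learner's error is at most $e+o(1)$ under $P$ by Lemma 6, and at least $e+\epsilon/2$ under $Q$ by Lemma 3. This proves part 1.

All four laws satisfy (9). The calculation in Lemma 8 now gives $\chi^2\le(1+O(z^3/\rho))^{4n}-1=o(1)$, which proves part 2. ∎

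**Remark 1.** Sparsity of $\mathbf s$ is used only for the $\ell_1$ margin. The other statements need just (11) and $\|\mathbf s\|_\infty\le d^{-1/4}$. They also hold for $\mathbf s$ uniform on $\{\pm d^{-1/2}\}^d$.

## 4 Upper bounds

Let $\eta'=\eta+\epsilon$. We assume $\eta'\le\frac12$, since otherwise a coin flip suffices. The Perspectron direction of [CKST25], at noise level $\eta'$, is
$$\mathbf g(\mathbf w;\mathbf x,y)=\frac{(1-2\eta')\operatorname{sign}(\mathbf w\cdot\mathbf x)-y}{|\mathbf w\cdot\mathbf x|+\gamma}\,\mathbf x .$$
We need a pointwise form of their bounded separating hyperplane lemma.

**Lemma 9 (Pointwise certificate).** *There is a function $\psi(\mathbf w,\mathbf x)\in[0,2/\gamma]$, determined by $\mathbf w^\star$ and $\gamma$, such that every example $(\mathbf x,y)$ with exposure indicator $\xi$ satisfies*
$$\mathbb 1\{\operatorname{sign}(\mathbf w\cdot\mathbf x)\ne y\}-\eta'\le\tfrac12\,\mathbf g(\mathbf w;\mathbf x,y)\cdot(\mathbf w-\mathbf w^\star)+\psi(\mathbf w,\mathbf x)(\xi-\eta').$$

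*Proof.* Let $m$ be the indicator on the left, $u=|\mathbf w\cdot\mathbf x|$, and $v=\operatorname{sign}(\mathbf w\cdot\mathbf x)\,\mathbf w^\star\cdot\mathbf x$. The first term on the right equals $(m-\eta')(u-v)/(u+\gamma)$. Subtracting it from the left side leaves
$$(m-\eta')\frac{\gamma+v}{u+\gamma}.$$
Put $\psi=|\gamma+v|/(u+\gamma)$. If $v\ge\gamma$, a mistake requires a flipped label. Then $m\le\xi$ and the claim follows. If $v\le-\gamma$, then $1-m\le\xi$, and the remainder is $\psi(\eta'-m)\le\psi(\xi-1+\eta')\le\psi(\xi-\eta')$. ∎

> **Algorithm 1: Subsampled Perspectron**
>
> 1. Set $T=\lceil(\epsilon\gamma)^{-2}\rceil$ and $\mathbf w^1=\mathbf 0$. Draw $\tau$ uniformly from $[T]$.
> 2. Draw distinct indices $i_1,\dots,i_{\tau-1}$ uniformly from $[n]\setminus\{I\}$.
> 3. For $k<\tau$, set $\mathbf w^{k+1}=\mathbf w^k-\frac{\gamma}{2\sqrt T}\,\mathbf g(\mathbf w^k;\mathbf x^{i_k},y^{i_k})$. In *local mode*, skip the update if the batch of $i_k$ has already appeared.
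> 4. Predict $\operatorname{sign}(\mathbf w^\tau\cdot\mathbf x^I)$.

**Theorem 6 (Learning against adaptive adversaries).** *If $n\ge T/(\gamma\epsilon^2)$, Algorithm 1 has error at most $\eta+3\epsilon$ against every adversary. If $n\ge TL/\epsilon$, it has the same guarantee in local mode against every $L$-local adversary.*

*Proof.* The sequence $(i_1,\dots,i_{\tau-1},I)$ is a prefix of a uniformly random ordering of $[n]$, independent of the sample. So the error equals the expected fraction of mistakes in $T$ online rounds along such an ordering.

Let $\mathbf g^k$ be the direction used in round $k$, with $\mathbf g^k=\mathbf 0$ in skipped rounds. Since $\|\mathbf g^k\|\le2/\gamma$, telescoping $\|\mathbf w^k-\mathbf w^\star\|^2$ gives
$$\frac1{2T}\sum_{k\le T}\mathbf g^k\cdot(\mathbf w^k-\mathbf w^\star)\le\frac1{\gamma\sqrt T}\le\epsilon .$$
By Lemma 9, it remains to control the skipped rounds and the terms $\psi(\mathbf w^k,\mathbf x^{i_k})(\xi_{i_k}-\eta')$.

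*Local mode.* A round is skipped with probability at most $TL/n\le\epsilon$, and it costs at most one mistake. Condition on the points and the ordering. In a round that is not skipped, $\mathbf w^k$ depends only on other batches, so it is independent of $\xi_{i_k}$. The corresponding term has nonpositive expectation. The error is at most $\eta'+2\epsilon$.

*Unrestricted adversaries.* Condition on the points and on $i_1,\dots,i_{k-1}$. Let $S$ be the set of remaining indices, so $|S|\ge n/2$. The iterate $\mathbf w^k$ is determined by $k-1$ labels, so it lies in a fixed set $\mathcal W$ of size at most $2^T$. For $\mathbf w\in\mathcal W$, put
$$X_{\mathbf w}=\sum_{i\in S}\psi(\mathbf w,\mathbf x^i)(\xi_i-\eta').$$
Hoeffding's lemma gives $\mathbf Ee^{a(\xi_i-\eta')}\le e^{a^2/8-a\epsilon}\le1$ for $0\le a\le8\epsilon$. Hence $\mathbf Ee^{4\epsilon\gamma X_{\mathbf w}}\le1$, and Jensen's inequality gives
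$$\mathbf E\max_{\mathbf w\in\mathcal W}X_{\mathbf w}\le\frac{T\ln2}{4\epsilon\gamma}.$$
The index $i_k$ is uniform in $S$ and independent of the labels and exposures. The expected term in round $k$ is thus at most $T\ln2/(2\epsilon\gamma n)\le\epsilon$. Again the error is at most $\eta'+2\epsilon$. ∎

**Remark 2.** For the $\ell_1$ margin in dimension $N$, replace gradient descent by exponentiated gradient on the unit $\ell_1$ ball [KW97]. For directions with $\|\mathbf g^k\|_\infty\le2/\gamma$, its regret is $O(\gamma^{-1}\sqrt{T\log2N})$. The proof is otherwise unchanged, with $T=O((\epsilon\gamma)^{-2}\log2N)$.

## Appendix A: Learning with unbounded computation

**Lemma 10.** *With $n=O(\gamma^{-2}\epsilon^{-3})$ examples, an inefficient learner has error at most $\eta+2\epsilon$ against every adaptive adversary.*

*Proof.* Use the ramp loss $\min\{1,\max\{0,1-y\,\mathbf w\cdot\mathbf x/\gamma\}\}$, which is at least the zero-one loss. Draw $m=\lceil C(\epsilon\gamma)^{-2}\rceil$ indices from $[n]$ with replacement, independently of $I$. Let $\widehat{\mathbf w}$ minimize their ramp loss over the unit ball.

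Treat the $n$ labeled examples as a population. The ramp losses have Rademacher complexity $O(1/(\gamma\sqrt m))$ [BM02]. For a large constant $C$, the expected population loss of $\widehat{\mathbf w}$ therefore exceeds that of $\mathbf w^\star$ by at most $\epsilon$. The loss of $\mathbf w^\star$ is at most the fraction of exposed indices, whose mean is $\eta$. Thus $\widehat{\mathbf w}$ mispredicts $y^I$ with probability at most $\eta+\epsilon$.

The learner can compute $\widehat{\mathbf w}$ unless $I$ is among the drawn indices. That event has probability at most $m/n$, which is at most $\epsilon$ once $n\ge m/\epsilon$. ∎
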